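# Contractibility of the Feasible Set in the Dirichlet Boundary Control of Three–Dimensional Steady Navier–Stokes Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

If states and controls are independent variables, optimal boundary control of steady Navier–Stokes flow is a minimization over the set of all pairs that satisfy the flow equations. The global structure of this set is determined for bounded Lipschitz domains in $\mathbb R^3$ and Hölder continuous forces. The controls are not restricted in size. They may be confined to an arbitrarily small open part of the boundary, provided the boundary and the given boundary data are smooth near one of its points. For every viscosity, and for arbitrary fluxes through the boundary components with sum zero, the feasible set is a nonempty contractible manifold. Hence it is diffeomorphic to a Hilbert space, and any two of its flows are joined by a path of steady flows. More generally, continuous families of feasible points extend from closed subsets of compact metric parameter spaces, even if viscosity and force vary. The proof moves the residual of the equations out of the domain by means of strong potential flows with a hexagonal cell structure.

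**Keywords:** Optimal flow control, steady Navier–Stokes equations, feasible set, continuation, flux problem.

## 1 Introduction

We study the constraints of a boundary control problem for a viscous incompressible fluid in a bounded Lipschitz domain $\Omega\subset\mathbb R^3$ with boundary $\Gamma$. The problem reads

$$\min J(u,g)\tag{1}$$

subject to

$$-\nu\Delta u+(u\cdot\nabla)u+\nabla p=f,\qquad \operatorname{div}u=0\qquad\text{in }\Omega,\tag{2}$$

$$u=b\ \text{ on }\Gamma\setminus\Gamma_c,\qquad u=b+g\ \text{ on }\Gamma_c.\tag{3}$$

The datum $b$ and the control $g$ obey

$$\int_\Gamma b\cdot n=0,\qquad\int_{\Gamma_c}g\cdot n=0.\tag{4}$$

Velocity tracking and vorticity reduction lead to objectives

$$J(u,g)=\tfrac12\|Zu-u_d\|^2+\tfrac\gamma2\|g\|^2_{H^1(\Gamma_c)},\qquad\gamma>0,\tag{5}$$

where $Z$ is a bounded linear operator from $H^1(\Omega)$ into a Hilbert space.

For small $\nu$ one control can have several states, so the state cannot be eliminated. Sequential quadratic programming (SQP) methods do not need this elimination [11]. Heinkenschloss [14] formulated such a method in function spaces that incorporate (4), and proved its local convergence under a smallness condition on the flow. In this formulation the basic object is the set $\mathcal F$ of all pairs $(u,g)$ that satisfy (2)–(4). The local theory leaves three questions open. Is $\mathcal F$ nonempty? Can the optimal flow lie on a branch that no variation of the control connects to a given flow? Can $\mathcal F$ be parametrized globally, although $g$ is not a global parameter?

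The classical existence theorem [12, Thm. IV.2.3], which underlies [14, Thm. 3.1], requires zero flux through each component of $\Gamma$. Existence for a given $g$ under (4) alone is Leray's problem. It has been solved for planar and axisymmetric flows [17], [24] and, to our knowledge, is open for general domains in $\mathbb R^3$. For generic data with zero component fluxes there are finitely many states [8], [21], but this does not say how the branches are joined.

Paths of steady states are the hypothesis of the quasi–static control method of Coron and Trélat [4], which was applied to the explicit family of Couette flows in [22]. Global controllability of the time dependent equations with no–slip walls was proved recently in [15], [18]. Those proofs use rapid oscillations in time and do not produce steady flows. We know of no earlier result on the connectedness of $\mathcal F$ for large data and localized controls.

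We answer the three questions for every $\nu>0$. We assume that $f$ is Hölder continuous and that $\Gamma$ and $b$ are smooth near one point of $\Gamma_c$, and we impose no bound on $g$. Then **$\mathcal F$ is nonempty, contractible, and diffeomorphic to a Hilbert space** (Theorem 4.3). This follows from an extension theorem for families of steady flows (Theorem 4.2). If $\Gamma_c$ is a small connected patch, the control changes none of the component fluxes. Thus the flux problem always becomes solvable after the data are changed on such a patch.

The main step replaces a force supported in a ball by a force supported near one point on the boundary of that ball. For this purpose we add a potential flow that is exponentially large in the ball and exponentially small outside. It consists of isolated jets directed into the ball and a connected region of return flow. The strain rates of a hexagonal arrangement permit sharp pointwise estimates. The connectedness of the return flow leaves at most one obstruction to solvability, and a pressure gradient removes it.

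Several ideas are borrowed. Large potential flows are the basis of Coron's return method [3]. Moving a force along a chain of balls imitates the pole shifting in Runge's theorem, and the form of Theorem 4.2 is modeled on the parametric Oka principle [13]. We use the impulse variable [19] and Witten's conjugation [23]. Transport of one–forms also appears in [15], [18], and Kelvin transforms of harmonic exponentials appear in [15].

In § 2 we fix the function spaces and treat small corrections of the constraint. The relocation of forces is constructed in § 3. In § 4 it is applied to the feasible set and to the optimization problem.

## 2 The Equality Constraint and Its Regular Points

We fix $\alpha\in(0,1)$ and assume throughout:

**(A)** $\Omega\subset\mathbb R^3$ is a bounded connected Lipschitz domain, $\Gamma_c$ is open in $\Gamma$, and $b\in H^{1/2}(\Gamma)$ has total flux zero. Near some point of $\Gamma_c$, both $\Gamma$ and $b$ are of class $C^\infty$.

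Let $O$ be a ball about this point, so small that $\Sigma=\Gamma\cap O\Subset\Gamma_c$ and that $\Gamma$ and $b$ are smooth near $\overline\Sigma$. Set

$$V=\{v\in H_0^1(\Omega):\operatorname{div}v=0\},\qquad G=\Big\{g\in H^1_0(\Gamma_c):\int_{\Gamma_c}g\cdot n=0\Big\}.$$

Following [14], we write $u=v+S(b+g)$, where $S$ is the Stokes extension. We identify the pair $(u,g)$ with $u$. These fields form an affine space $\mathcal X$, which carries the metric of $V\times G$. Define

$$N_\nu(u)=\nu\operatorname{curl}\operatorname{curl}u+\operatorname{curl}u\times u .$$

For solenoidal $u$ this differs from $-\nu\Delta u+(u\cdot\nabla)u$ by a gradient. The map $N_\nu:\mathcal X\to V'$ is a continuous quadratic polynomial, and the feasible set is

$$\mathcal F(\nu,f)=\{u\in\mathcal X:N_\nu(u)=f\text{ in }V'\}.$$

The derivative $N_\nu'(u):V\to V'$ is a compact perturbation of an isomorphism.

We use the local $L^q$ and Schauder estimates for the Stokes system [1], [9] in the following form. If $f\in C^\alpha(\overline\Omega)$, every $u\in\mathcal F(\nu,f)$ belongs to $W^{1,3}_{loc}(\Omega\cup\Sigma)$, because $u\otimes u\in L^3$ and $H^1_{loc}(\Sigma)\subset W^{2/3,3}_{loc}(\Sigma)$. If the trace is in $C^{2,\alpha}_{loc}(\Sigma)$, then $u\in C^{2,\alpha}_{loc}(\Omega\cup\Sigma)$. The bounds are uniform on bounded sets of solutions and data, and the corresponding linear bounds hold for differences.

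Let $\mathcal Z$ consist of the restrictions to $\Omega$ of the solenoidal fields in $C_c^\infty(O)$. Their traces lie in $G$. It is known that boundary controls give surjectivity through unique continuation; see [21] and [7]. We include a proof because our coefficients may be unbounded.

**Lemma 2.1** *If $u\in\mathcal X\cap W^{1,3}_{loc}(\Omega\cup\Sigma)$, then $N_\nu'(u)$ maps $V+\mathcal Z$ onto $V'$.*

*Proof.* The range contains a closed subspace of finite codimension and is therefore closed. Let $\lambda\in V$ annihilate it. Extend $\lambda$ by zero, and extend $u$ to $W^{1,3}_{loc}(\Omega\cup O)$. Locally in $\Omega\cup O$ there is a scalar $\theta$ such that $\zeta=\nu\operatorname{curl}\lambda+u\times\lambda$ satisfies

$$\operatorname{curl}\zeta+\nabla\theta=\operatorname{curl}u\times\lambda,\qquad \operatorname{div}\zeta=\lambda\cdot\operatorname{curl}u-\nu^{-1}u\cdot\zeta .$$

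The operator $\mathcal D(\zeta,\theta)=(\operatorname{curl}\zeta+\nabla\theta,-\operatorname{div}\zeta)$ satisfies $\mathcal D^2=-\Delta$. Elliptic regularity gives first $(\zeta,\theta)\in W^{1,3/2}_{loc}$ and then $(\zeta,\theta)\in H^1_{loc}$.

Suppose that $\lambda$ vanishes in a ball with boundary point $x_0\in\Omega\cup O$. Normalize $\theta$ to vanish in that ball near $x_0$. Let $x_1$ be the midpoint of the radius to $x_0$. Put $\varphi=\exp(-K|x-x_1|^2)$ with $K$ large, and $[\,\cdot\,]_q=\|e^{\tau\varphi}\cdot\|_{L^q}$. The Carleman estimate for $\Delta\psi=\operatorname{div}F$ [16] states that

$$\tau^{1/2}[\psi]_2+\tau^{-1/2}[\nabla\psi]_2\le C[F]_2$$

for large $\tau$, if $\psi$ and $F$ are supported near $x_0$. With the Sobolev and Hölder inequalities it gives

$$\tau^{1/2}[\Psi]_2+[\Psi]_3+\tau^{-1/2}[\Psi]_6\le C[\mathcal D\Psi]_2 .$$

Let $\eta$ be a cutoff function equal to one near $x_0$. Choose its support so small that $\|u\|_{L^6}+\|\nabla u\|_{L^3}\le\epsilon$ there. The quantities $A_1=\tau^{1/2}[\mathcal D(\eta\lambda,0)]_2$ and $A_2=[\mathcal D(\eta\zeta,\eta\theta)]_2$ satisfy

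$$A_1\le CA_2+C\epsilon A_1+E,\qquad A_2\le C\epsilon(A_1+A_2)+E.$$

Here $E\le C_\eta\tau^{1/2}e^{\tau(\varphi(x_0)-c)}$, with $c>0$, bounds the terms that contain $\nabla\eta$. For small $\epsilon$ we obtain $A_1\le CE$. Letting $\tau\to\infty$ shows that $\lambda=0$ near $x_0$. Since $\lambda=0$ in $O\setminus\overline\Omega$ and $\Omega\cup O$ is connected, $\lambda=0$. □

**Lemma 2.2** *Let $\nu_\sigma>0$ and $u_\sigma\in\mathcal X$ depend continuously on $\sigma$ in a compact metric space, and let each $u_\sigma$ be as in Lemma 2.1. There are a finite dimensional $\mathcal Z_0\subset\mathcal Z$, a number $\epsilon_0>0$, and a continuous map $(\sigma,u,e)\mapsto z_\sigma(u,e)\in V+\mathcal Z_0$, defined for $\|u-u_\sigma\|+\|e\|_{V'}<\epsilon_0$ and uniformly Lipschitz in $e$, such that*

$$N_{\nu_\sigma}(u+z_\sigma(u,e))=N_{\nu_\sigma}(u)+e,\qquad z_\sigma(u,0)=0 .$$

*Proof.* By Lemma 2.1, the Fredholm property, and compactness, one space $V+\mathcal Z_0$ is mapped onto $V'$ for all $\sigma$. The right inverses of minimal norm depend continuously on $\sigma$. Seek $z$ as the image of an element of $V'$ under this right inverse, and apply the contraction principle. □

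## 3 Relocation of Forces by a Potential Flow

In this section $\nu=1$ and $N=N_1$. Put $X=x/|x|^2$. The sets $B=\{X_1>1\}$ and $2B=\{X_1>1/2\}$ are balls with the origin on their boundary. Our aim is Theorem 3.6, which moves a force from $B$ into a neighborhood of the origin.

### 3.1 The Potential Flow and Two Barriers

For large $k$ we use the coordinates $z=(s,y)$ on $2B$, where

$$s=k(X_1-1)+\log|X|,\qquad y=k(X_2,X_3).$$

We write $R=e^s$ and $\langle s\rangle=1+|s|$, and set

$$D_t=\{-tdk<s<tMk,\ |y|<tMk\},\qquad D=D_1 .$$

Here $M\ge2$ is fixed, $0<d\le d_0(M)\le1/4$, and $k\ge k_0(M,d)$. The constants $c,C>0$ may depend on $M$, but not on $d$ or $k$. Since inversion is conformal,

$$\nabla z_a=k\rho\,e_a+O(1),\qquad|\nabla^jz|\le C_jk,\qquad\rho=|X|^2,\tag{6}$$

with a smooth orthonormal frame $(e_a)$. The remainder is bounded with all its derivatives.

Let $\xi_1,\xi_2,\xi_3\in\mathbb R^2$ be unit vectors with sum zero, and define

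$$Y(y)=\sum_{i=1}^3\cos(\xi_i\cdot y),\qquad\phi=e^sY(y),\qquad U=\nabla\phi .$$

The function $\phi$ is the Kelvin transform of the harmonic function $e^{k(X_1-1)}Y(kX_2,kX_3)$. Hence $U$ is solenoidal and irrotational. The linearization of $N$ at $U$ is

$$\operatorname{curl}\operatorname{curl}m+\operatorname{curl}m\times U=Hm+\nabla(\operatorname{div}m-U\cdot m),\tag{7}$$

where

$$Hm=-\Delta m+(U\cdot\nabla)m+(\nabla^2\phi)m .$$

Let $\mu_k$ be the largest eigenvalue of $-\nabla^2\phi$, and let $L=-\Delta+U\cdot\nabla-\mu_k$. Kato's inequality gives $L|m|\le|Hm|$. By (6),

$$\mu_k=k^2\rho^2R\,(\mu(y)+O(1/k)),\qquad \mu=\lambda_{\max}\left(-\begin{pmatrix}Y&Y'^{\,T}\\ Y'&Y''\end{pmatrix}\right),$$

where $Y'$ and $Y''$ are the gradient and the Hessian of $Y$.

The critical points of $Y$ are the points where the three numbers $\sin(\xi_i\cdot y)$ agree. They are listed below.

| type | $Y$ | eigenvalues of $Y''$ | $\mu$ |
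|---|---|---|---|
| maximum | $3$ | $-3/2,\ -3/2$ | $Y/2$ |
| saddle | $-1$ | $-1/2,\ 3/2$ | $-Y$ |
| minimum | $-3/2$ | $3/4,\ 3/4$ | $-Y$ |

The maxima form the period lattice $\mathbb L$. The set $\{Y>0\}$ consists of disjoint topological discs, one about each $j\in\mathbb L$, and its complement is connected.

Let $\beta=\beta(Y)$ be smooth and nondecreasing, with $\beta=0$ for $Y\le1$ and $\beta=1$ for $Y\ge2$. Then

$$\mu\le(\tfrac32\beta-1)Y+C|Y'|^2 .\tag{8}$$

Indeed, at each critical point the two diagonal blocks have disjoint spectra, so the off–diagonal block changes $\mu$ only by $O(|Y'|^2)$. At saddles and minima the relevant block is $-Y$. At maxima it is $-Y''$, which varies to second order because $Y$ is even. Away from the critical points (8) is trivial.

The normalized derivative along the flow is

$$T=\frac{U\cdot\nabla}{k^2\rho^2R}=(Y+O(1/k))\,\partial_s+(Y'+O(1/k))\cdot\partial_y .$$

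On the component of $\{Y\ge1\}$ containing $j\in\mathbb L$, the streamlines solve $dy/ds=a(s,y)$, where

$$a=Y'/Y+O(1/k),\qquad\partial_ya=-\tfrac12I+O(|y-j|^2+1/k).$$

The streamline $y_j(s)$ with $y_j(0)=j$ therefore satisfies $|y_j-j|+|y_j'|+|y_j''|\le C/k$ for $0\le s\le Mk$. On this component put $r=|y-y_j(s)|$. Since $|y-j|\le C|Y'|$ there,

$$T(Rr^2)=R\,(Ts)\big[r^2+2(y-y_j)\cdot(a(s,y)-a(s,y_j))\big]=Rr^2\,O(|Y'|^2+1/k).\tag{9}$$

Let $\Lambda=\frac32s-\frac12\log(1+Rr^2/k)$, and interpret $\beta\Lambda$ as zero where $Y\le1$. We use four weights.

| | $s<0$ | $s\ge0$ |
|---|---|---|
| $W_0$ | $\langle s\rangle^{3/4}$ | $R^{-1}e^{\beta\Lambda}$ |
| $W_1$ | $\langle s\rangle^{-1/4}$ | $(R\langle s\rangle)^{1/2}W_0$ |
| $W_2$ | $\langle s\rangle^{-5/4}$ | $RW_0\,(\lvert Y'\rvert^2+k^{-1}+R^{-1/2})$ |
| $W_3$ | $e^{\phi/2}\langle s\rangle^{-5/4}$ | $e^{\phi/2}$ |

The first two measure $m$ and $\nabla m$, and the last two measure forces. We write $\|F\|_W=\sup_D|F|/W$. On bounded intervals of $s$ all four weights are comparable to one. For $s\ge0$,

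$$W_2\ge c\,(|Y'|^2+1/k),\qquad\text{and}\qquad W_2\ge cR\ \text{ where }Y\ge2\text{ or }s\le1 .\tag{10}$$

To see the second bound where $Y\ge2$, note that there

$$W_0^{-1}=(R^{-1}+r^2/k)^{1/2}\le C(R^{-1/2}+|Y'|^2+1/k).$$

**Lemma 3.1** *There is a smooth $\kappa(s)\ge0$ with support in an interval $|s|\le s_0$, independent of $d$ and $k$, and there are smooth positive functions $\hat W,\check W$ on $\overline D$, such that*

$$(L+k^2\kappa)\hat W\ge ck^2W_2,\qquad(L+k^2\kappa)\check W\ge ck^2W_3 .$$

*Moreover $\hat W\le CW_0$, and $\check W\le C$ for $|s|\le s_0+1$.*

*Proof.* It suffices to verify the inequalities for $L$ when $|s|$ exceeds a fixed constant. In between we interpolate by a positive function with bounded $z$–derivatives and take $\kappa$ large.

For negative $s$ take $\hat W=\langle s\rangle^{3/4}$. Then

$$L\hat W=k^2\rho^2\langle s\rangle^{-5/4}\big(\tfrac3{16}+O(\langle s\rangle/k)+O(R\langle s\rangle^2)\big).$$

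This gives the claim if $d_0$ is small and $-s$ is large.

For positive $s$ take

$$\log\hat W=-s+\beta\Lambda+K_1Y+(2\beta-1)\vartheta,\qquad\vartheta(s)=K_2s/k-2R^{-1/2}.$$

The function $\vartheta$ is bounded, and $\vartheta'=K_2/k+R^{-1/2}$. We have

$$T\log\hat W=(\beta T\Lambda-Ts)+(\Lambda+2\vartheta)\beta'\,TY+K_1TY+(2\beta-1)\vartheta'\,Ts .$$

For $s\ge4$ and large $k$ the four terms are estimated as follows, with $C$ independent of $K_1,K_2$.

* By (8) and (9), the first is at least $\mu-C(|Y'|^2+1/k)$.
* The second is nonnegative, since $\Lambda\ge s$ and $TY>0$ on the support of $\beta'$.
* The third is at least $\frac12K_1|Y'|^2-CK_1/k^2$.
* The fourth is at least $\frac12\vartheta'-C|Y'|^2$, since $(2\beta-1)Y\ge1$ at all critical points.

Furthermore $|\partial_z\Lambda|^2+|\partial_z^2\Lambda|\le C(1+R/k)$. Hence

$$|\Delta\hat W|\le k^2\rho^2\hat W\,(CR/k+C'\langle s\rangle^2),$$

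where only $C'$ depends on $K_1,K_2$. Altogether,

$$\frac{L\hat W}{k^2\rho^2R\hat W}\ge\Big(\frac{K_1}2-C\Big)|Y'|^2+\Big(\frac{K_2}2-C\Big)\frac1k+\frac12R^{-1/2}-C'\frac{\langle s\rangle^2}R .$$

Choose first $K_1,K_2$ and then the lower bound for $s$.

Finally let $\check W=e^{\phi/2}w(s)$, where $w=\langle s\rangle^{3/4}$ for $s\le-1$ and $w=1$ for $s\ge0$. Then

$$L\check W=e^{\phi/2}\big(-\Delta+\tfrac14|U|^2-\mu_k\big)w .$$

For negative $s$ we argue as before. For positive $s$ we use $|U|^2\ge ck^2R^2$, which holds because zero is not a critical value of $Y$. □

For bounded $F$ consider the Dirichlet problem

$$(H+k^2\kappa)m=F\ \text{ in }D,\qquad m=0\ \text{ on }\partial D .$$

Kato's inequality, the comparison principle, and the Fredholm alternative give a unique solution. It can be bounded with either barrier. Put $\mathcal PF=k^2\kappa m$, extended by zero.

Let $\mathcal Y$ be the space of Lipschitz fields supported in $\overline D\cap\{|s|\le s_0\}$, with norm $\sup|F|+k^{-1}\operatorname{Lip}F$. This layer meets only the smooth lateral part of $\partial D$. Local $W^{2,q}$ estimates in the variable $z$ therefore give

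$$F=Hm+\mathcal PF,\qquad k^2\|m\|_{W_0}\le C\|F\|_{W_2},\qquad\|\mathcal PF\|_{\mathcal Y}\le C\min\{\|F\|_{W_2},\|F\|_{W_3}\}.\tag{11}$$

It remains to solve for forces in the layer.

### 3.2 Adjoints in the Periodic Model Problem

In this subsection all differential operators refer to the Euclidean metric in $z\in\mathbb R^3$. Let $H_0$ be the operator $H$ formed with this metric and with $\phi=e^sY$.

Choose a smooth partition of unity $\psi_j(y)=\psi_0(y-j)$, $j\in\mathbb L$, where $\psi_0$ has compact support and is constant near each critical point of $Y$. Let $\chi(s)$ be smooth, zero for $s\le0$, and one for $s\ge1$. Let $\Pi$ be a period cell, and define

$$G_j=\chi'(s)\psi_j(y)\,\nabla s,\qquad\|E\|_\#=\sum_{j\in\mathbb L}\ \sup_{\mathbb R\times(j+\Pi)}|E|/W_3 .$$

**Lemma 3.2** *There is a linear functional $\ell$, given by integration against a smooth $\mathbb L$–periodic field, with the following property. If $F$ is continuous with compact support, and $(\theta_j)$ is finitely supported with sum one, then $F-\ell(F)\sum_j\theta_jG_j$ lies in the $\|\cdot\|_\#$–closure of $H_0C_c^\infty(\mathbb R^3)$.*

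*Proof.* A continuous functional that annihilates $H_0C_c^\infty$ has the form $E\mapsto\int e^{-\phi/2}E\cdot A$. Here $A$ is a measure with

$$-\Delta A+\tfrac14|\nabla\phi|^2A+(\nabla^2\phi)A=0,\qquad\sup_j\int_{\mathbb R\times(j+\Pi)}e^{-\phi/2}W_3\,|A|<\infty .\tag{12}$$

By elliptic regularity $A$ is smooth. We determine all such $A$.

*Step 1: $A$ is bounded.* For $s\ge s_1$, with $s_1$ large, we have $\Delta|A|\ge cR^2|A|$. By the mean value inequality $A$ is bounded there. Comparison on unit balls then gives $|A|+|\nabla A|\le Ce^{-cR}$.

For $s\le s_1+1$, local estimates give $|A|\le C\langle s\rangle^{5/4}$, and hence $\Delta A=O(e^{s/2})$. In the half space $s<-s_1$, subtract the bounded solution of the Poisson equation with the same right hand side and boundary values. By reflection and Liouville's theorem the difference is a constant vector times $s+s_1$. It vanishes, because the integral in (12) is finite.

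Thus $A$ is bounded, and $\nabla A\to0$ uniformly as $s\to-\infty$. The maximum principle in the two half spaces also gives, for large $s_1$,

$$\sup|A|\le2\sup_{|s|\le s_1}|A| .\tag{13}$$

Let $\mathcal K$ be the Banach space of bounded complex solutions of the equation in (12).

*Step 2: quasi–periodic solutions.* Let $A\in\mathcal K$ be a joint eigenvector of the lattice translations, and put $m=e^{\phi/2}A$. By (7),

$$0=H_0m=e^\phi\operatorname{curl}(e^{-\phi}\operatorname{curl}m)-\nabla\big(e^\phi\operatorname{div}(e^{-\phi}m)\big).$$

Multiply by $e^{-\phi}\bar m$ and integrate over $\mathbb R\times\Pi$. The boundary terms vanish by Step 1. It follows that $m=\nabla q$ and $\operatorname{div}(e^{-\phi}\nabla q)=0$.

Where $Y\le0$ we have $|\nabla q|\le Ce^{-cR}$. Since $\{Y\le0\}$ is connected, $q$ tends there to a single constant as $s\to\infty$. Normalize this constant to zero. Then $q$ has the same multipliers as $A$.

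Integration from $s=\infty$ gives $|q|\le Ce^{\phi/2}$ for $s\ge0$ and $Y\le0$. This bound extends to $Y>0$ along paths of bounded length on which $Y$ decreases to zero. Green's formula now yields

$$\int_{(t,\infty)\times\Pi}e^{-\phi}|\nabla q|^2=-\int_{\{t\}\times\Pi}e^{-\phi}\,\bar q\,\partial_sq .\tag{14}$$

Suppose that some multiplier differs from one. On the plane $s=t$ we then have $|q|\le C\sup|\nabla q|$ and $|A|\le C\sup|\nabla A|$. So the right hand side of (14) tends to zero as $t\to-\infty$, and $A=0$.

If $A$ is periodic, the flux $I(A)=\int_{\{t\}\times\Pi}e^{-\phi}\partial_sq$ does not depend on $t$. Therefore

$$\int e^{-\phi/2}G_j\cdot A=I(A)\qquad\text{for all }j.\tag{15}$$

If $I(A)=0$, we may subtract from $q$ its mean over $\{t\}\times\Pi$ on the right hand side of (14). By periodicity the oscillation of $q$ on this plane is at most $C\sup_{s=t}|\nabla^2q|$, which tends to zero. Again $A=0$.

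*Step 3: every $A\in\mathcal K$ is periodic.* Translation by either generator of $\mathbb L$ is an invertible isometry of $\mathcal K$. Each of its spectral values is thus an approximate eigenvalue. Translate normalized approximate eigenvectors so that the right hand side of (13) is almost attained over $\Pi$, and pass to a locally uniform limit. This gives an eigenvector.

The same argument for the other generator, applied in the eigenspace, gives a joint eigenvector. By Step 2 the spectral value equals one. By Gelfand's theorem [10], an invertible isometry with spectrum $\{1\}$ is the identity.

Hence $I$ is injective on $\mathcal K$. If $\mathcal K=\{0\}$, take $\ell=0$. Otherwise $\mathcal K$ is spanned by a real $A_0$ with $I(A_0)=1$, and we take $\ell(F)=\int e^{-\phi/2}F\cdot A_0$. The assertion follows from (15) and the Hahn–Banach theorem. □

### 3.3 Solvability of the Linearized Equation

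We return to the variable $x$ and set

$$\|m\|_*=\sup_{D_{3/4}}\big(k|m|/W_0+|\nabla m|/W_1\big).$$

**Theorem 3.3** *For $d\le d_0(M)$ and $k\ge k_0(M,d)$ there is a linear operator $F\mapsto m=\mathcal RF$ on bounded fields such that $Hm-F$ is a gradient in $D$ and*

$$\|m\|_*\le Ck^{-1}\|F\|_{W_2}.$$

*Proof.* We first solve

$$Hm+\nabla\Psi=F,\qquad k^2\|m\|_{W_0}+\|\nabla\Psi\|_{W_2}\le C\|F\|_{W_2}.\tag{16}$$

By (11) it suffices to treat $F\in\mathcal Y$ with $\|F\|_{\mathcal Y}\le1$. Represent fields by their components, $F=k^{-1}\sum_a\tilde F_a\nabla z_a$. By (6), on each fixed interval of $s$,

$$\widetilde{Hm}=k^2\rho^2\big(H_0\tilde m+O(k^{-1}\|\tilde m\|_{C^2})\big).\tag{17}$$

Fix $\epsilon>0$. Choose finitely many $\theta_j\ge0$ with sum one and $\sum_j|\theta_{j+i}-\theta_j|\le\epsilon|i|$ for all $i\in\mathbb L$. The pieces $\psi_j\tilde F/\rho^2$, translated by $-j$, are uniformly Lipschitz and are supported in one compact set. Replace them by their piecewise linear interpolants on a fixed mesh of size $\epsilon$. Apply Lemma 3.2 to each of the finitely many nodal basis fields, with errors whose norms have sum at most $\epsilon$.

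In this way we obtain, linearly in $F$,

$$\psi_j\tilde F/\rho^2=H_0m_j+\ell_j\sum_i\theta_{i-j}G_i+E_j,\qquad|\ell_j|\le C,\qquad\|m_j\|_{C^2}\le C_\epsilon .$$

All terms are supported within distance $C_\epsilon$ of $(0,j)$. The $|E_j|$ are dominated by the translates of a single function whose norm $\|\cdot\|_\#$ is at most $C\epsilon$. Consequently $|\sum_jE_j|\le C\epsilon W_3$.

Set

$$\tilde m=k^{-2}\sum_jm_j,\qquad c_i=\sum_j\ell_j\theta_{i-j},\qquad\Theta(y)=\sum_i\rho(0,i)^2c_i\psi_i(y).$$

Then $|c_i|\le C$ and $|c_i-c_{i'}|\le C\epsilon|i-i'|$. The $\psi_i$ are constant near the critical points of $Y$, so

$$|\partial_y\Theta|\le C(\epsilon+1/k)|Y'|^2 .$$

Summing over $j$ and using (17), we find in $D$

$$F=Hm+\nabla(k^{-1}\chi\Theta)+E'+E'',\qquad E''=-k^{-1}\chi\nabla\Theta .$$

The field $E'$ is supported in $|s|\le C_\epsilon$ and satisfies $\|E'\|_{W_3}\le C\epsilon+C_\epsilon/k$. In particular $\|E'\|_{W_2}\le C_\epsilon$. By (10), $\|E''\|_{W_2}\le C(\epsilon+1/k)$.

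Now apply (11) to $E'$ and $E''$. The remainder $\mathcal P(E'+E'')$ has norm at most $C\epsilon+C_\epsilon/k$ in $\mathcal Y$. Fix $\epsilon$ and take $k$ so large that this is at most $1/2$. A Neumann series gives (16).

It remains to estimate $\nabla m$ at $x_0\in D_{3/4}$. Let $\|F\|_{W_2}=1$. With a small constant $c$, and with $s$ and $R$ evaluated at $x_0$, put

$$\varrho=c\langle s\rangle/k\ \text{ if }s\le1,\qquad\varrho=ck^{-1}(R\langle s\rangle)^{-1/2}\ \text{ if }s>1 .\tag{18}$$

If $s\le1$, the interior elliptic estimate on $B_\varrho(x_0)$ gives $|\nabla m|\le Ck^{-1}W_1$.

If $s>1$, let $\dot x(t)=U(x(t))$ with $x(0)=x_0$. Consider $m(x(t)+\xi)$ for $-\varrho^2<t\le0$ and $|\xi|<\varrho$. On this set $R$ and $W_0$ vary by bounded factors, because

$$|T\log W_0|\le C\langle s\rangle,\qquad|\partial_z\log W_0|\le C(R\langle s\rangle)^{1/2}.$$

Each component solves a heat equation with right hand side $O(RW_0)$ and drift $U(x(t)+\xi)-U(x(t))$. This drift is at most $Ck^2R\varrho\le C/\varrho$. The interior parabolic estimate gives

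$$|\nabla m(x_0)|\le C\big(\varrho^{-1}k^{-2}W_0+\varrho RW_0\big)\le Ck^{-1}W_1 .\qquad\square$$

The field $m$ is not solenoidal. Choose $\eta\in C_c^\infty(D_{3/4})$ with $\eta=1$ on $D_{1/2}$, such that $|\nabla\eta|\le C/d$ everywhere and $|\nabla\eta|\le C$ for $s\ge0$. Let $\mathbb P$ be the Leray projection on $\mathbb R^3$.

**Lemma 3.4** *The field $v=\mathbb P(\eta m)$ satisfies*

$$|v|\le C\,(k^{-1/4}+k^{-1}R^{1/2}\log k)\,\|m\|_*\qquad\text{in }D_{3/4}.$$

*Proof.* Let $\|m\|_*=1$. Then $|\nabla(\eta m)|\le CW_1$. Split the singular integral for $v(x_0)$ at the radius (18). The local term and the inner part are at most

$$Ck^{-1}W_0\le Ck^{-1}(k^{3/4}+R^{1/2}).$$

The outer part is at most $Ck^{-1}$ times the sum of the means of $1_DW_0$ over the balls $B_{t/k}(x_0)$, where $t$ is dyadic and $k\varrho\le t\le Ck$.

For $s\ge0$ we have $W_0\le1$ where $Y\le1$, and $W_0\le1+\min(R^{1/2},k^{1/2}/r)$ elsewhere. The mean of $1/r$ over a ball of radius $t$ in $z$ is at most $C(1+1/t)$.

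For $t\ge c$ the means are therefore at most $C(k^{1/2}+t^{3/4})$, and their sum is at most $Ck^{3/4}$. Smaller $t$ occur only if $s>1$, and they satisfy $t\ge c(Rk)^{-1/2}$. Their means are at most $C\min(R^{1/2},k^{1/2}/t)$, with sum at most $CR^{1/2}\log k$. □

### 3.4 The Nonlinear Equation

Let $\bar u\in C^{2,\alpha}(\overline{2B})$ be given, not necessarily solenoidal, and let $\bar\omega=\operatorname{curl}\bar u$. The interaction $\bar\omega\times U$ is too large for Theorem 3.3 outside the jets $\{Y>2\}$. We therefore first collect the vorticity in the jets.

**Lemma 3.5** *There are fields $v^0,\omega^0$ on $D$, linear in $\bar u$, with $\operatorname{div}v^0=0$ and with $\operatorname{curl}(\bar u+v^0)=\omega^0$ in $D_{1/2}$. The field $\omega^0$ equals $\bar\omega$ for $s\le0$, and it vanishes where $s\ge1$ and $Y\le2$. If $\|\bar u\|_{C^2}\le1$, then*

$$|\omega^0|+k^{-1}|\nabla\omega^0|\le C,\qquad|v^0|\le Ck^{-1/4}\ \text{ for }s\le0,\qquad|v^0|\le CR^{1/8}\ \text{ for }s\ge0 .$$

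*Proof.* Identify vector fields with one–forms. Write $d\bar u=ds\wedge a+\zeta\,dy_1\wedge dy_2$, where $a$ contains only $dy_1$ and $dy_2$. The coefficients are $O(k^{-2})$, and their $z$–derivatives are $O(k^{-3})$. Put $\hat s=(1-\chi(s))s$ and

$$n_1=\int_s^{\hat s}a(t,y)\,dt .$$

Since $d\bar u$ is closed, $d(\bar u+n_1)$ is the pullback of $d\bar u$ by $(s,y)\mapsto(\hat s,y)$. For $s\ge1$ it equals $\zeta_0\,dy_1\wedge dy_2$, where $\zeta_0=\zeta(0,\cdot)$.

Let $\psi^*$ be a smooth function of integral one, supported in the component of $\{Y>2\}$ about the origin. The Poincaré lemma with compact supports gives one–forms $a_j(y)$, linear in $\zeta_0$, such that

$$da_j=\Big(\psi^*(y-j)\int\zeta_0\psi_j-\zeta_0\psi_j\Big)dy_1\wedge dy_2 .$$

They are supported within a fixed distance of $j$ and are $O(k^{-2})$ in $C^1$. Set

$$n=n_1+\chi(s)\sum_{|j|\le2Mk}a_j,\qquad\omega^0=\operatorname{curl}(\bar u+n).$$

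Then $\omega^0$ has the stated properties. The field $\eta n$ vanishes for $s\le0$ and is bounded in $C^1$ with respect to $x$.

Let $q$ be the Newtonian potential with $\Delta q=\operatorname{div}(\eta n)$. Its Kelvin transform $\tilde q(X)=|X|^{-1}q(x)$ is bounded in $C^{1,1/2}(\{X_1\ge1/2\})$. It is harmonic near the slab $1/2\le X_1\le t_k$, where $t_k=1-C/k$.

Convolve $\tilde q$ in $(X_2,X_3)$ with a Schwartz mollifier of width $k^{-1/2}$ whose Fourier transform has compact support. The result $\tilde q^*$ is harmonic in the slab, and differs there from $\tilde q$ by $O(k^{-1/4})$ in $C^1$. The Laplace equation and Bernstein's inequality give

$$|\partial_1^j\tilde q^*|+|\partial_1^j\nabla\tilde q^*|\le C(Ck^{1/2})^j\qquad\text{on }X_1=t_k .$$

The Taylor series in $X_1$ therefore continues $\tilde q^*$ harmonically to $X_1>t_k$, with

$$|\tilde q^*|+|\nabla\tilde q^*|\le C\exp\big(Ck^{1/2}(X_1-t_k)\big).$$

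In $D\cap\{s\ge0\}$ the right hand side is at most $CR^{1/8}$. The error bound $O(k^{-1/4})$ persists for $t_k\le X_1\le1$, so it holds in all of $D\cap\{s\le0\}$. The field

$$v^0=\eta n-\nabla\big(q-|X|\tilde q^*\big)$$

has the required properties. □

**Theorem 3.6** *Let $\delta\in(0,1)$ and $A,\epsilon>0$. Consider the pairs $(\bar u,h)\in C^{2,\alpha}(\overline{2B})\times C^\alpha(\mathbb R^3)$ of norm at most $A$ with $\operatorname{supp}h\subset\overline B$. On this set there is a bounded Lipschitz map*

$$(\bar u,h)\mapsto(w,\pi,h',E)\in C^{2,\alpha}\times C^{1,\alpha}\times C^\alpha\times C^\alpha$$

*such that $\operatorname{div}w=0$ and*

$$N(\bar u+w)-N(\bar u)=h+h'+E+\nabla\pi .\tag{19}$$

*The supports of $w,\pi,E$ lie in a fixed compact subset of $2B$, and $\operatorname{supp}h'\subset B_\delta(0)$. The norm of $E$ and its Lipschitz constant with respect to $(\bar u,h)$ are at most $\epsilon$. On the same set, the map is also continuous when $\alpha$ is replaced by zero in all norms.*

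*Proof.* Take $M=12/\delta$. Constants may now depend on $A$. We try

$$w^\circ=U+v^0+v,\qquad v=\mathbb P(\eta m).$$

In $D_{1/2}$ the vorticity of $\bar u+w^\circ$ is $\omega^0+\operatorname{curl}m$. By (7),

$$N(\bar u+w^\circ)=N(\bar u)+h+\nabla\pi^\circ\qquad\text{in }D_{1/2}\tag{20}$$

holds for some $\pi^\circ$, provided that

$$m=\mathcal R\Big(\eta\big[F_0-\omega^0\times v-\operatorname{curl}m\times(\bar u+v^0)-\operatorname{curl}m\times v\big]\Big),\tag{21}$$

where

$$F_0=N(\bar u)+h-\operatorname{curl}\omega^0-\omega^0\times(\bar u+U+v^0).$$

We claim that $|F_0|\le CkW_2$. For $s<0$ we have $F_0=-\bar\omega\times(U+v^0)=O(kR+k^{-1/4})$, which suffices. For $s\ge0$ the term $N(\bar u)+h$ is bounded. The other terms are $O(kR)$ and are supported where $Y\ge2$ or $s\le1$. The claim follows from (10).

Next let $\|m\|_*\le1$. For $s<0$ we have $|\operatorname{curl}m|\le C\langle s\rangle^{-1/4}$, $|v|\le Ck^{-1/4}$, and $\langle s\rangle\le2dk$. The two linear terms in (21) are thus at most $Cd\,kW_2$. The quadratic term is at most $Ck^{-1/4}\,kW_2$.

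For $s\ge0$ we have

$$|\operatorname{curl}m|\le Ck^{1/2}R^{1/2}W_0,\qquad kW_2\ge(k+R^{1/2})R^{1/2}W_0 .$$

Lemmas 3.4 and 3.5 and the inequality $k^{3/4}R^{1/8}\le k+R^{1/2}$ give

$$k^{1/2}\big(|\bar u|+|v^0|+|v|\big)\le C\big(k^{1/2}R^{1/8}+k^{-1/2}R^{1/2}\log k\big)\le Ck^{-1/4}(k+R^{1/2}).$$

Hence both terms containing $\operatorname{curl}m$ are at most $Ck^{-1/4}\,kW_2$. By (10), so is $\omega^0\times v$.

By Theorem 3.3, the right hand side of (21) is the sum of a term of norm at most $C$, a linear map of norm at most $C(d+k^{-1/4})$, and a bilinear map of norm at most $Ck^{-1/4}$. Fix $d$ small. For large $k$ the contraction principle gives a solution with $\|m\|_*\le C$. All estimates are multilinear and use only $\|\bar u\|_{C^2}$ and $\|h\|_{C^0}$. So $m$ is Lipschitz with respect to these norms, uniformly in $k$.

The sets

$$D'=\{X_1>1-d/4,\ |X|<4/\delta\},\qquad D^-=D'\cap\{X_1<1-d/16\}$$

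are convex in $X$, and $D'\Subset D_{1/2}$ uniformly in $k$. By the interior Stokes estimates applied to (20), $w^\circ$ is bounded and Lipschitz in the data with values in $C^{2,\alpha}(D')$. Here the constants depend on $k$.

On a fixed neighborhood of $D^-$, the field $U$ is exponentially small, and $v^0+v$ is $O(k^{-1/4})$ together with its Lipschitz constant in the data. The same estimates therefore give constants $O(k^{-1/4})$ in $C^{2,\alpha}(D^-)$.

Apply the cone formula of the Poincaré lemma to the flux two–form of $w^\circ$, in the coordinates $X$ and with vertex in $D^-$. This yields $w^\circ=\operatorname{curl}\Phi$. The $C^{2,\alpha}$ norms of $\Phi$ on $D'$ and on $D^-$ are bounded by constant multiples of those of $w^\circ$ on the same sets. Normalize $\pi^\circ$ to vanish at the vertex.

Choose $\eta_1\in C_c^\infty(D')$ equal to one on $\{X_1\ge1-d/8,\ |X|\le2/\delta\}$, and put

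$$w=\operatorname{curl}(\eta_1\Phi)=\eta_1w^\circ+\nabla\eta_1\times\Phi,\qquad\pi=\eta_1\pi^\circ .$$

For $|x|>\delta/2$ the field $N(\bar u+w)-N(\bar u)-h-\nabla\pi$ vanishes outside $D^-$. Its $C^\alpha$ norm there and its Lipschitz constant in the data are $O(k^{-1/4})$. Split it as $h'+E$ with a fixed cutoff in $\delta/2<|x|<\delta$, and take $k$ large.

The last assertion follows by interpolation, since $w^\circ$ is continuous from $C^2\times C^0$ into $C^0(D')$. □

## 4 Application to the Feasible Set

Let $P$ be a compact metric space, let $Q\subset P$ be closed and possibly empty, and let $\nu_\sigma>0$ be continuous on $P$.

A family $u_\sigma\in\mathcal X$ is called *admissible* if it is continuous in $\mathcal X$ and bounded in $C^{2,\alpha}$ on compact subsets of $\Omega\cup\Sigma$. A family of forces is admissible if it is bounded in $C^\alpha$ and continuous in $C^0$. A *defect* is an admissible family of forces on $\mathbb R^3$ that vanishes for $\sigma$ in a neighborhood of $Q$.

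**Lemma 4.1** *Let $B$ be a ball, $x_0\in\partial B$, and $\delta>0$. Assume that $B^*=x_0+2(B-x_0)$ is compactly contained in $\Omega$ or in $O$. Let $N_{\nu_\sigma}(u_\sigma)=F_\sigma$ in $V'$, with admissible $u_\sigma$ and $F_\sigma$, and let $h_\sigma$ be a defect supported in $\overline B$. Then there are an admissible family $u'_\sigma$, equal to $u_\sigma$ near $Q$, and a defect $h'_\sigma$ supported in $B_\delta(x_0)$, such that*

$$N_{\nu_\sigma}(u_\sigma')=F_\sigma+h_\sigma+h_\sigma'\qquad\text{in }V'.$$

*Proof.* After a similarity transformation, $B$ is the ball of § 3 and $x_0=0$. We may assume $\delta<1$. If $B^*\Subset O$, we extend velocities across $\Sigma$ by a fixed linear operator that is bounded in $C^2$ and in $C^{2,\alpha}$. The extension need not be solenoidal.

Choose $l_0\in(0,1)$ with $l_0B^*\Subset B_\delta(0)$. There are continuous functions $l_\sigma\in[l_0,1]$ and $t_\sigma\in[0,1]$ of $\operatorname{dist}(\sigma,Q)$ such that

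$$l_\sigma=1\ \text{ if }h_\sigma\ne0,\qquad t_\sigma=1\ \text{ if }l_\sigma>l_0,\qquad t_\sigma=0\ \text{ near }Q .$$

If $Q$ is empty, both are taken equal to one.

The scaling $u\mapsto\nu l^{-1}u(\cdot/l)$ transfers Theorem 3.6 to the ball $l_\sigma B$ and the viscosity $\nu_\sigma$. Apply it to $(\bar u,h_\sigma)$, and multiply the resulting $w,\pi,E$ by $t_\sigma$. Denote the products by $w_\sigma(\bar u),\pi_\sigma(\bar u),E_\sigma(\bar u)$. Define $h'_\sigma(\bar u)$ by (19), with $N_{\nu_\sigma}$ in place of $N$.

The force $h'_\sigma$ is supported in $B_\delta(0)$. For $t_\sigma=1$ this is part of Theorem 3.6. For $t_\sigma<1$ we have $h_\sigma=0$, and all other terms are supported in $l_0B^*$.

It remains to remove $E_\sigma$. With Lemma 2.2 put $\bar u_\sigma(e)=u_\sigma+z_\sigma(u_\sigma,e)$. By local regularity this map is bounded and Lipschitz from a small ball of $C^\alpha(\overline\Omega)$ into $C^{2,\alpha}(\overline{B^*})$, uniformly in $\sigma$. These bounds determine $A$. If $\epsilon$ in Theorem 3.6 is small enough, then

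$$e_\sigma\mapsto-E_\sigma(\bar u_\sigma(e_\sigma))$$

is a contraction on a small closed ball of admissible families of forces, for the norm $\sup_\sigma\|e_\sigma\|_{C^\alpha}$. At the fixed point set

$$u_\sigma'=\bar u_\sigma(e_\sigma)+w_\sigma(\bar u_\sigma(e_\sigma)).$$

The field $w_\sigma$ is solenoidal, and its trace belongs to $C^2_c(\Sigma)$. So the trace lies in $G$, and $u'_\sigma$ is admissible. The equation follows from (19). Near $Q$ the fields $e_\sigma$, $w_\sigma$, and $h'_\sigma$ vanish. □

**Theorem 4.2** *Assume (A). Let $P$ be a compact metric space and let $Q\subset P$ be closed, possibly empty. Let $\sigma\mapsto(\nu_\sigma,f_\sigma)$ be continuous from $P$ into $(0,\infty)\times C^\alpha(\overline\Omega)$. Then every continuous map $Q\to\mathcal X$ with $u_\sigma\in\mathcal F(\nu_\sigma,f_\sigma)$ extends to a continuous map $P\to\mathcal X$ with the same property.*

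*Proof. Step 1: reduction to a defect with compact support.* By Dugundji's theorem [5], the given family extends continuously to $P$ with values in its convex hull. If $Q$ is empty, take $u_\sigma=Sb$. In both cases every $u_\sigma$ satisfies the hypothesis of Lemma 2.1.

The residual $N_{\nu_\sigma}(u_\sigma)-f_\sigma$ is continuous in $V'$ and vanishes on $Q$. Approximate it uniformly by a continuous family $r_\sigma$ that vanishes near $Q$ and takes values in a finite dimensional subspace of $C_c^\infty(\Omega)$. Approximate $u_\sigma$ uniformly in $\mathcal X$ by a continuous family $\tilde u_\sigma$ whose controls lie in a finite dimensional space of fields that are smooth on $\Sigma$. Both approximations exist by density and a partition of unity on $P$.

If they are close enough, Lemma 2.2 allows us to define, for $0\le t\le1$,

$$u_{\sigma,t}=\hat u+z_\sigma\big(\hat u,\,f_\sigma+r_\sigma-N_{\nu_\sigma}(\hat u)\big),\qquad\hat u=(1-t)u_\sigma+t\tilde u_\sigma .$$

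Then $N_{\nu_\sigma}(u_{\sigma,t})=f_\sigma+r_\sigma$, and $u_{\sigma,0}=u_\sigma$ on $Q$. By local regularity the family $u_{\sigma,1}$ is admissible.

*Step 2: removal of the defect.* Fix $x_*\in O\setminus\overline\Omega$. Let $K\subset\Omega\cup O$ be a compact connected set that contains $x_*$ and the supports of all $r_\sigma$. Choose $\delta>0$ so small that $B_\delta(x_*)$ misses $\overline\Omega$, and that each ball of radius $5\delta$ centered in $K$ lies in $\Omega$ or in $O$.

A partition of unity splits $r_\sigma$ into finitely many defects, each supported in a ball of radius $\delta$ centered in $K$. Join the center of such a ball to $x_*$ by finitely many points $x_i$ with

$$|x_{i+1}-x_i|=\delta,\qquad\operatorname{dist}(x_i,K)\le\delta .$$

Apply Lemma 4.1 with $B=B_\delta(x_i)$, the boundary point $x_{i+1}$, and $h_\sigma$ equal to the negative of the piece. This replaces the piece by a defect supported in $B_\delta(x_{i+1})$, and leaves the other pieces unchanged. At the end of the chain the piece vanishes in $\Omega$.

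After all pieces have been treated, we have a continuous family $u_\sigma^*\in\mathcal F(\nu_\sigma,f_\sigma)$. On an open neighborhood $Q'$ of $Q$ we have $u^*_\sigma=u_{\sigma,1}$ and $r_\sigma=0$.

*Step 3: matching on $Q$.* Choose a continuous $t:P\to[0,1]$ that vanishes on $Q$ and equals one near $P\setminus Q'$. The required extension is $u_{\sigma,t(\sigma)}$ on $Q'$ and $u^*_\sigma$ elsewhere. □

The choice $P=[0,1]$, $Q=\{0,1\}$ gives a continuation result. Along any prescribed path of positive viscosities and $C^\alpha$ forces, every feasible flow at the start can be continued to every feasible flow at the end. With a suitable control the parameter never has to turn back.

**Theorem 4.3** *Assume (A), and let $\nu>0$ and $f\in C^\alpha(\overline\Omega)$. Then $\mathcal F(\nu,f)$ is a nonempty, closed, real analytic submanifold of $\mathcal X$. It is contractible and $C^\infty$–diffeomorphic to the Hilbert space $\ell^2$.*

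*Proof.* By local regularity and Lemma 2.1, every feasible point is regular. So $\mathcal F$ is a closed analytic submanifold. It is separable, and it is infinite dimensional because $G$ is infinite dimensional and $N'_\nu(u)|_V$ is Fredholm.

Theorem 4.2 with $P$ a point and $Q=\emptyset$ shows that $\mathcal F$ is nonempty. With $P$ a closed ball in $\mathbb R^n$ and $Q=\partial P$, it shows that $\mathcal F$ is path connected and that all its homotopy groups vanish.

A metrizable Banach manifold with these properties is contractible [20]. Homotopy equivalent smooth separable Hilbert manifolds of infinite dimension are diffeomorphic [2], [6]. □

Thus, under these assumptions, (1)–(4) is equivalent to an unconstrained problem on a Hilbert space at every viscosity. Connectedness also restricts the stationary points that an SQP method can find.

**Corollary 4.4** *Under the assumptions of Theorem 4.3, let $J$ be given by (5), and let its sublevel sets in $\mathcal F$ be bounded. If every Kuhn–Tucker point satisfies the second order sufficient condition, then there is exactly one Kuhn–Tucker point, and it is the global minimizer.*

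*Proof.* We verify the Palais–Smale condition for $J|_{\mathcal F}$. Let $(u_n,g_n)$ be a Palais–Smale sequence. Along a subsequence, $g_n\to g$ weakly in $G$ and strongly in $H^{1/2}(\Gamma)$. By the equation and compactness of the convection term, we may also assume that $u_n\to u$ in $H^1(\Omega)$, with $u\in\mathcal F$.

The operators $N_\nu'(u_n)$ converge in norm to a surjection. Hence there are bounded multipliers $\lambda_n$ with

$$J'(u_n,g_n)+N_\nu'(u_n)^*\lambda_n\to0 .$$

Testing with $u_n-u$ gives $(g_n,g_n-g)_G\to0$. So $g_n\to g$ in $G$.

Since $J\ge0$ and $\mathcal F$ is complete, every trajectory of the negative gradient flow has a critical limit point. By hypothesis each critical point is a nondegenerate local minimizer and attracts a neighborhood. The basins of attraction are therefore open and disjoint, and they cover the connected set $\mathcal F$. Hence there is only one, and its critical point minimizes $J$. □

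## 5 Conclusions

We have determined the topology of the feasible set for Dirichlet boundary control of steady Navier–Stokes flow in three dimensions, under assumption (A) and for Hölder continuous forces. For every viscosity, and for all component fluxes with sum zero, this set is diffeomorphic to a Hilbert space. The different states that belong to one control all lie on this single manifold. Folds and multiple branches arise only from its projection onto the control space.

The controls in the construction are very large, and we have obtained no useful bound for them. The results therefore do not cover control constraints, and they do not solve Leray's problem for $g=0$. They make no assertion about the stability of the connecting flows or about the global convergence of a particular SQP method. The estimates use the three–dimensional cell pattern, and the planar case has not been treated.
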